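# A Simple Proof for Metric-Fair Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Cui and Wang (2022) showed that sparse halfspaces can be learned accurately, metric-fairly and with few labels under isotropic log-concave distributions with adversarial noise. We give a short, self-contained proof of their main theorem by separating accuracy from fairness. Thresholded Perceptron steps locate the target, and their analysis needs only the concentration of scalar averages. One linear program on unlabeled pairs then enforces fairness. The proof uses no surrogate loss, Rademacher complexity or regret bound. It meets or improves every bound in the theorem, and lowers the label complexity to $O(t\log\frac d\delta\log\frac1\epsilon)$.

## 1. Introduction

An active learner saves labels by choosing which instances to annotate. A metric-fair learner must give similar scores to similar individuals. Shen, Cui and Wang (2022), henceforth SCW, showed that these goals are compatible for sparse halfspaces.

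Their algorithm minimizes a hinge loss under a fairness constraint in every phase. Its analysis imports Rademacher bounds (Kakade et al., 2008; Yona & Rothblum, 2018), two localized uniform convergence results (Zhang, 2018; Shen & Zhang, 2021), two hinge-loss estimates (Awasthi et al., 2017), and a bound on disagreement outside a band (Balcan & Long, 2013).

In this paper, we prove the theorem without these tools. Our probabilistic inputs are density bounds in dimension at most three, the inequalities of Hoeffding and Bernstein, and the $\epsilon$-net theorem.

### 1.1. Formal setup

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $D_X$, and let $\mathrm{err}_D(w):=\Pr(\mathrm{sign}(w\cdot x)\ne y)$. The oracle $\mathrm{EX}_D$ draws $(x,y)$ and shows $x$, and $\mathrm{EX}_D^Y$ reveals $y$ on request. The numbers of calls to them are the *sample complexity* and the *label complexity*.

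**Definition 1** (Approximate metric-fairness). Let $\zeta:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ be a measurable function that the learner can evaluate. For independent $x,x'\sim D_X$, put
$$f_\zeta(w;D_X):=\Pr\big(|w\cdot x-w\cdot x'|>\zeta(x,x')\big).$$
We call $w$ *$\alpha$-approximately metric-fair* if $f_\zeta(w;D_X)\le\alpha$.

We take $d\ge2$ and $\epsilon,\delta,\alpha\in(0,\frac12]$. Larger values of $\epsilon,\delta,\alpha$ can be replaced by $\frac12$.

### 1.2. Main results

The assumptions are those of SCW.

**Assumption 1.** $D_X$ is isotropic log-concave.

**Assumption 2.** Some unit vector $w^*$ has $\mathrm{err}_D(w^*)\le\eta$.

**Assumption 3.** This $w^*$ is $t$-sparse, that is, it has at most $t$ nonzero entries.

**Theorem 2** (Theorem 3, informal). *Under Assumptions 1–3, if $f_\zeta(w^*;D_X)=0$ and $\eta\le O(\epsilon)$, a polynomial-time algorithm finds an $\alpha$-approximately metric-fair halfspace of error at most $\epsilon$ using $O(t\log d\log\frac1\epsilon)$ labels.*

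*Table 1.* **Comparison to the closest works**, for constant $\delta$. All tolerate adversarial noise.

| Work | Label complexity | Fairness | Method |
|---|---|---|---|
| Zhang (2018) | $t\log^3\frac d\epsilon\log\frac1\epsilon$ | ✗ | localized hinge loss |
| Shen (2021) | $t\cdot\mathrm{polylog}(d,\frac1\epsilon)$ | ✗ | mirror descent |
| SCW | $t\log^3\frac d\alpha\log d\log\frac1\epsilon$ | ✓ | localized hinge loss |
| This work | $t\log d\log\frac1\epsilon$ | ✓ | averages, one linear program |

Three points about the statement need care.

*The range of $\zeta$.* SCW define $\zeta$ with values in $[0,1]$ and remark that any bounded range can be treated. With range $[0,1]$ the hypotheses are never met, because isotropy gives $\mathbb E(w^*\cdot(x-x'))^2=2$. We make no use of this: our proof covers every nonnegative $\zeta$.

*The algorithm.* We prove that an algorithm with the guarantees of their Theorem 9 exists, which is how their Theorem 5 is phrased. On larger ranges their algorithm needs a change in any case. Its fairness surrogate is at least $\max\{0,1-\zeta\}$ for every $w$, and is constrained to average at most $\alpha/2$. For the Euclidean metric and the uniform distribution on $[-\sqrt3,\sqrt3]^2$, this is infeasible with high probability when $\alpha$ is small, although every unit vector is perfectly fair.

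*The norm of the output.* SCW do not normalize their output, and their theorem does not restrict its norm, though their analysis keeps it within $O(\epsilon)$ of $1$. Without a restriction, fairness follows from shrinking the vector (Remark 7). To avoid relying on this, we also prove that our output has norm at least $1-\sqrt\epsilon$.

### 1.3. Overview of our techniques

**1) Accuracy via averaging.** The mean of the misclassified instances in a band around the current boundary gives a descent direction for $\|w-w^*\|_2$. We use each batch at one vector only, so coordinatewise concentration suffices. Thresholding to a constant multiple of $t$ coordinates preserves the progress.

**2) Fairness via hard constraints.** Near the learned vector, we minimize the $\ell_1$-norm subject to exact fairness on sampled pairs. The solution is well approximated by a sparse vector, so the $\epsilon$-net theorem makes it fair up to a small slack. A slight contraction removes the slack.

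### 1.4. Roadmap

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 give the algorithms and their guarantees, and Section 6 concludes. Complete proofs are in the appendix.

## 2. Related Works

**Fairness.** Metric-fairness is due to Dwork et al. (2012), and its approximate form to Yona & Rothblum (2018). Cao & Lan (2022) studied another active version, and Petersen et al. (2021) enforced individual fairness by post-processing. SCW is the closest work, and we know of no other proof of its theorem.

Our fairness step combines known devices. These are sampled hard constraints (Calafiore & Campi, 2005), $\ell_1$-minimization with a linear normalization (Plan & Vershynin, 2013), and the cone inequality of sparse recovery (Candès et al., 2006). The sparsification is Maurey's (Pisier, 1981), used as in the margin bound of Schapire et al. (1998).

**Active learning.** Sampling in a band goes back to Balcan et al. (2007), and bounding the noise there by Cauchy–Schwarz to Awasthi et al. (2017). Zhang (2018) obtained attribute efficiency in that framework. The learner closest to ours is that of Shen (2021), which builds on Yan & Zhang (2017) and Zhang et al. (2020). We borrow its one-sided band, its Perceptron direction and its start from a thresholded average. We dispense with its mirror descent and online-to-batch conversion. Our planar estimate of the direction is in the spirit of Diakonikolas et al. (2020).

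Our update is a localized form of binary iterative hard thresholding (Jacques et al., 2013), which Matsumoto & Mazumdar (2023) analyzed for passive Gaussian data with adversarial noise. Thresholding above the true sparsity follows Jain et al. (2014) and Shen & Li (2018). Backtracking to avoid a union bound comes from noisy binary search (Feige et al., 1994).

## 3. Preliminaries

We write $\|\cdot\|$ for the $\ell_2$-norm, $\mathcal B_2(w,r)$ for its ball, and $\theta(u,v)$ for the angle between two vectors. The operator $\mathrm P_s$ keeps $s$ entries of largest magnitude and zeroes the rest. It is the identity if $s\ge d$. The norm $\|v\|_{(s)}:=\|\mathrm P_s(v)\|$ is at most both $\|v\|$ and $\sqrt s\|v\|_\infty$. Let $\mathrm{unit}(v):=v/\|v\|$, with $\mathrm{unit}(0):=e_1$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed in Appendix A. For a random pair $(x,x')$, we abbreviate $z:=x-x'$ and $\zeta:=\zeta(x,x')$.

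## 4. Main Algorithms

### 4.1. Hyper-parameter setting

Let $c_1\le1\le c_2$ be the constants of Lemma 9. For the first algorithm, set
$$\mu=\frac{c_1}{c_2^2},\quad \kappa=\frac{c_1^2}{6c_2^2},\quad q=1-\kappa,\quad s=\lceil(1+\kappa^{-2})t\rceil,\quad m=\Big\lceil K_1t\log\frac d\delta\Big\rceil,\quad\sigma=c_3\epsilon .$$
Let $N$ be the least integer with $r_{\min}:=\sqrt2\,q^{N/2}\le\sigma$. Then $N=O(\log\frac1\epsilon)$ and $r_{\min}\ge\sigma/2$.

For the second algorithm, set
$$L=K_3\log\frac d{\alpha\delta},\quad M=\Big\lceil\frac{K_4tL^3}\alpha\Big\rceil,\quad t'=\min\{d,t+M\},\quad n=\Big\lceil\frac{K_2}\alpha\Big(t'\log\frac d\alpha+\log\frac1\delta\Big)\Big\rceil .$$

### 4.2. Active learning of sparse halfspaces

The learner keeps a vector $w$ and a guess $r$ of its distance to $w^*$. Given $(w,r)$, put
$$b:=5c_2r/c_1,\qquad B:=\{x:0\le w\cdot x\le b\},\qquad x^\perp:=x-(w\cdot x)w .$$
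A *phase* draws a fresh set $T$ of $\lceil m/b\rceil$ instances, queries the labels of those in $B$, and computes
$$\hat g:=-\frac1{|T|}\sum_{x\in T}x^\perp\,\mathbf 1\{x\in B,\ y=-1\}.$$

> **Algorithm 1** Thresholded Perceptron in a Band
>
> 1. Compute $\hat g$ at $(w,r)=(0,1)$. Call this phase $0$.
> 2. Set $w\leftarrow\mathrm{unit}(\mathrm P_s(\mu\hat g))$ and $r\leftarrow\sqrt2$.
> 3. **For** $k=1,\dots,N$, compute $\hat g$ at $(w,r)$, and:
>    - **if** $\|\hat g\|_{(2s)}>3c_2r$, *backtrack*: $r\leftarrow2r$;
>    - **else** *step*: $w\leftarrow\mathrm{unit}(\mathrm P_s(w+\mu\hat g))$ and $r\leftarrow\max\{qr,r_{\min}\}$.
> 4. **Return** $w$.

### 4.3. Enforcing metric-fairness

Let $w$ be the output of Algorithm 1. Let $\mathcal K$ be any closed convex set with $\mathcal B_2(w,\sigma)\subset\mathcal K\subset\mathcal B_2(w,2\sigma)$.

> **Algorithm 2** Fairness from Unlabeled Pairs
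>
> 1. Draw $n$ fresh pairs, with differences $z_i$ and distances $\zeta_i$.
> 2. Find $v\in\mathcal K$ minimizing $\|v\|_1$ subject to
> $$v\cdot w=1-\sigma^2/2,\qquad |v\cdot z_i|\le\zeta_i\quad(1\le i\le n).$$
> 3. **Return** $\hat w:=(1-\sqrt\sigma)v$, or $w$ if the program is infeasible.

One may take $\mathcal K$ to be a ball. By Ben-Tal & Nemirovski (2001), one may also take the projection of an explicit polyhedron with $O(d)$ variables and inequalities. Line 2 is then a linear program of polynomial size.

## 5. Performance Guarantees

**Theorem 3** (Main result). *There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions 1–3 hold, $f_\zeta(w^*;D_X)=0$ and $\eta\le c_0\epsilon$. Then Algorithm 1 followed by Algorithm 2 runs in polynomial time. With probability at least $1-\delta$, it queries $O(t\log\frac d\delta\log\frac1\epsilon)$ labels and returns $\hat w$ with*
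$$\mathrm{err}_D(\hat w)\le\epsilon,\qquad f_\zeta(\hat w;D_X)\le\alpha,\qquad1-\sqrt\epsilon\le\|\hat w\|\le1 .$$
*Its sample complexity is*
$$O\Big(\frac t\epsilon\log\frac d\delta\log\frac1\epsilon+\frac t{\alpha^2}\log^4\frac d\delta\Big).$$

These bounds imply those in Theorem 9 of SCW, namely $O(t\log^3\frac d{\alpha\delta}\log d\log\frac1\epsilon)$ labels and $O((\frac1{\alpha^2}+\frac1\epsilon)t\log^4\frac d{\epsilon\delta}\log\frac1\epsilon)$ samples.

**Corollary 4.** *Without Assumption 3, the same guarantees on $\hat w$ hold with $O(d\log\frac d\delta\log\frac1\epsilon)$ labels and $O(\frac d\epsilon\log\frac d\delta\log\frac1\epsilon+\frac d\alpha\log\frac d{\alpha\delta})$ samples.*

SCW asked whether the sample complexity can be proportional to $1/\alpha$. Corollary 4 achieves this for general halfspaces, up to a logarithm.

### 5.1. Proof sketch of Theorem 3

The theorem is the composition of two independent statements, proved in Appendices B and C under its hypotheses.

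**Proposition 5** (Fairness). *Let $w$ be a unit vector with $\|w-w^*\|\le\sigma\le\frac14$. With probability at least $1-\delta/2$, Algorithm 2 returns $\hat w$ with $f_\zeta(\hat w;D_X)\le\alpha$, $\theta(\hat w,w^*)\le5\sigma$ and $1-2\sqrt\sigma\le\|\hat w\|\le1$.*

**Proposition 6** (Accuracy). *With probability at least $1-\delta/2$, Algorithm 1 queries $O(mN)$ labels and returns a unit vector $w$ with $\|w-w^*\|\le\sigma$.*

For Proposition 6, a step preserves the invariant $\|w-w^*\|\le r$ whenever $\hat g$ is close to its noiseless mean. This and a union bound would finish the proof without backtracking, with $\log\frac{dN}\delta$ in place of $\log\frac d\delta$. Backtracking serves only to remove this $\log\log\frac1\epsilon$ term, which the stated bound of SCW does not contain.

**Remark 7.** If the norm of $\hat w$ is unrestricted, rescaling can replace Algorithm 2. The ratio $R:=\zeta/|w\cdot z|$ is almost surely positive, because $\zeta\ge|w^*\cdot z|$. Also $f_\zeta(\lambda w;D_X)=\Pr(R<\lambda)$. Let $\lambda$ be the minimum of $1$ and $\lceil\frac1\alpha\log\frac2\delta\rceil$ independent copies of $R$. With probability at least $1-\delta/2$, this is at most the lower $\alpha$-quantile of $R$. Then $\lambda w$ is $\alpha$-approximately metric-fair and classifies exactly as $w$ does.

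## 6. Conclusion and Future Works

Metric-fair active learning splits into a learning step that ignores the metric and a fairness step that uses no labels. Each has an elementary analysis. As in SCW, the target must be perfectly fair and the output need not be sparse. It would be interesting to relax the first condition. We also do not know whether $\tilde O(t/\alpha)$ pairs suffice in polynomial time for an output of nearly unit norm.

## A. Summary of Notations and Reserved Parameters

For a phase at $(w,r)$, let
$$\rho:=\|w-w^*\|,\qquad g:=-\mathbb E\big[x^\perp\mathbf 1\{x\in B,\ w^*\cdot x<0\}\big].$$
Both $g$ and $\hat g$ are orthogonal to $w$. The phase is *accurate* if $\|\hat g-g\|_{(2s)}\le\kappa r/2$.

**Constants.** Lemma 9 fixes $c_1,c_2$, and hence $\mu\le1$, $\kappa\le\frac16$ and $q$. Fix an integer $\ell\ge1$ with $(128/q)^{1/\ell}\le q^{-1/2}$. Next, $c_3\le\frac14$ is chosen small in Appendix D. Then $c_0\le\frac12$ is chosen small and $K_1$ large in Lemma 10. The constants $K_2,K_3,K_4$ are chosen large, in this order, in Appendix B.

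## B. Approximate Metric-Fairness Guarantee

**Lemma 8.** *With probability at least $1-\delta/2$ over the $n$ pairs, the following holds for every $t$-sparse $u$ and every $h\ne0$. If $v=u+h$ satisfies $|v\cdot z_i|\le\zeta_i$ for all $i$, then*
$$\Pr\big(|v\cdot z|>\zeta+2\tau\big)\le\tfrac34\alpha,\qquad\text{where }\tau:=\|h\|_1\sqrt{2L^3/M}.$$

*Proof.* For $v'$ supported on a fixed set $S$ of size $t'$, the inequalities $\pm v'\cdot z>\zeta+\tau$ define halfspaces in $(z_S,\zeta)\in\mathbb R^{t'+1}$. Apply Lemma 15 at level $\alpha/8$, with a union bound over at most $d^{t'}$ sets $S$. For large $K_2$, with probability at least $1-\delta/4$, all $t'$-sparse $v'$ and all real $\tau$ satisfy
$$|v'\cdot z_i|\le\zeta_i+\tau\ \text{ for all }i\quad\Longrightarrow\quad\Pr(|v'\cdot z|>\zeta+\tau)\le\alpha/4.\tag{1}$$

Whatever $M$ is, $1/\alpha\le n\le\lceil K_2(\frac d{\alpha\delta})^2\rceil$. By Lemma 13(a), a large $K_3$ therefore gives
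$$\Pr(\|z\|_\infty>L)\le\frac\delta{4n}\le\frac\alpha4,\qquad 2e^{-L}\Big(n+\frac4\alpha\Big)<1.\tag{2}$$
Fix a sample for which (1) holds and all $\|z_i\|_\infty\le L$. Such samples have probability at least $1-\delta/2$.

Let $h'$ be the average of $M$ independent vectors, each equal to $\|h\|_1\mathrm{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Then $\mathbb Eh'=h$. Call $z$ *distorted* if $\|z\|_\infty\le L$ and $|(h'-h)\cdot z|>\tau$. By Hoeffding's inequality, each fixed $z$ is distorted with probability at most $2e^{-L}$. So by (2), the quantity
$$\#\{i:z_i\text{ is distorted}\}+\frac4\alpha\Pr_z(z\text{ is distorted})$$
has expectation below $1$. Fix $h'$ for which it is below $1$.

No $z_i$ is distorted, so the $t'$-sparse vector $v'=u+h'$ satisfies the premise of (1). If $|v\cdot z|>\zeta+2\tau$, then $|v'\cdot z|>\zeta+\tau$, or $\|z\|_\infty>L$, or $z$ is distorted. Each of these events has probability at most $\alpha/4$. ∎

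### B.1. Proof of Proposition 5

Since $w\cdot w^*\ge1-\sigma^2/2$, there is $\lambda\in(0,1]$ such that $u:=\lambda w^*$ has $u\cdot w=1-\sigma^2/2$. Then $\|u-w\|^2=\lambda^2-1+\sigma^2\le\sigma^2$, and $|u\cdot z|\le\zeta$ almost surely. Hence $u$ is feasible, and a minimizer $v$ exists.

From $\|v-w\|\le2\sigma\le\sqrt\sigma$ we get the bounds on $\|\hat w\|$. From $\|v-w^*\|\le3\sigma$ we get $\theta(\hat w,w^*)\le\arcsin(3\sigma)\le5\sigma$.

It remains to prove fairness. Let $h:=v-u$, so that $h\perp w$ and $\|h\|\le3\sigma$. If $h=0$, then $\hat w$ is perfectly fair, so assume $h\ne0$. With $S$ the support of $u$, the inequality $\|u+h\|_1\le\|u\|_1$ gives $\|h_{S^c}\|_1\le\|h_S\|_1$. Hence $\|h\|_1\le2\sqrt t\|h\|$, and Lemma 8 applies with $\tau^2\le8\alpha\|h\|^2/K_4$.

A pair on which $\hat w$ is unfair, and which Lemma 8 does not count, satisfies
$$\zeta<(1-\sqrt\sigma)|v\cdot z|\qquad\text{and}\qquad|v\cdot z|\le\zeta+2\tau .$$
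These force $|v\cdot z|\le\beta:=2\tau/\sqrt\sigma$. Since $|u\cdot z|\le\zeta\le|v\cdot z|$, it follows that
$$|u\cdot z|\le\beta,\qquad|h\cdot z|\le2\beta.\tag{3}$$

Because $w\perp h$, the distance from $u$ to the line $\mathbb Rh$ is at least $u\cdot w\ge\frac12$. In the plane spanned by $u$ and $h$, the region (3) is therefore a parallelogram of area at most
$$\frac{16\beta^2}{\|h\|}\le\frac{512\,\alpha\|h\|}{K_4\sigma}\le\frac{1536\,\alpha}{K_4}.$$
By Lemma 13, the projection of $x$ onto this plane has density at most $C$. By independence, so does that of $z=x-x'$. For large $K_4$, (3) thus has probability at most $\alpha/4$, and $f_\zeta(\hat w;D_X)\le\alpha$. ∎

## C. PAC Guarantee

In phase $0$ we have $w=0$, $\rho=r=1$, $b\ge1$ and $B=\mathbb R^d$. In later phases, $w$ is an $s$-sparse unit vector. In every phase, $r\ge r_{\min}$.

**Lemma 9** (Descent direction). *There are absolute constants $0<c_1\le1\le c_2$ such that, for every width $b>0$ and every $w$ that is zero or a unit vector with $w\cdot w^*\ge0$,*
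$$g\cdot(w^*-w)\ge c_1\rho\min\{\rho,b\},\qquad\|g\|\le c_2\rho .$$

*Proof.* If $w=w^*$, then $g=0$. If $w=0$, then $g\cdot w^*=\mathbb E\max\{0,-w^*\cdot x\}\ge c$ by Lemma 13, and $\|g\|\le1$ by isotropy.

Otherwise write $w^*=w\cos\theta+e\sin\theta$, with $e\perp w$ a unit vector and $0<\theta\le\pi/2$. Then $\rho\le\sqrt2$ and $\rho/\sqrt2\le\sin\theta\le\theta\le\pi\rho/2$. The two halfspaces disagree on the event $E:=\{x\in B,\ w^*\cdot x<0\}$, so Lemma 13(c) gives $\|g\|\le C\rho$.

On $E$ we have $e\cdot x<0$, so
$$g\cdot(w^*-w)=\sin\theta\cdot\mathbb E\big[|e\cdot x|\mathbf 1_E\big].$$
Moreover, $E$ contains the rectangle
$$0\le w\cdot x\le\min\{b,\rho/40\},\qquad-\tfrac1{10}\le e\cdot x\le-\tfrac1{20}.$$
In the plane of $w$ and $e$, this rectangle lies within distance $\frac19$ of the origin. By Lemma 13, its probability is at least $c\min\{\rho,b\}$. This proves the lower bound. ∎

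**Lemma 10** (Estimation). *Conditionally on the past, each phase is inaccurate with probability at most $(\delta/32)^\ell$.*

*Proof.* For a unit vector $a\perp w$, Cauchy–Schwarz and Lemma 13(b) give
$$|(\mathbb E\hat g-g)\cdot a|\le\sqrt{\eta\,\mathbb E[(a\cdot x)^2\mathbf 1_B]}\le C\sqrt{\eta b}.$$
Since $b=O(r)$ and $r\ge c_3\epsilon/2$, a small $c_0$ makes $\|\mathbb E\hat g-g\|\le\kappa r/4$.

Each coordinate of $x^\perp$ equals $a\cdot x$ for some $a\perp w$ with $\|a\|\le1$. By Lemma 13(b), we may apply Lemma 14(b) to each coordinate of $\hat g$, with $\xi=\kappa r/(4b\sqrt{2s})=\Theta(t^{-1/2})$. Outside an event of probability $2de^{-cm/t}$,
$$\|\hat g-\mathbb E\hat g\|_{(2s)}\le\sqrt{2s}\,\xi b=\kappa r/4.$$
For large $K_1$, that probability is at most $(\delta/32)^\ell$. ∎

**Lemma 11** (One step). *Consider a phase with $w\cdot w^*\ge0$, and let $v:=w+\mu\hat g$.*

*(a) We always have $\|\mathrm P_s(v)-w^*\|\le(1+\kappa)\|v-w^*\|_{(2s)}$.*

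*(b) If the phase is accurate and $\rho\le b$, then $\|\mathrm P_s(v)-w^*\|\le q\max\{\rho,r\}$.*

*(c) If $w\ne0$, normalizing $\mathrm P_s(v)$ does not increase its distance to $w^*$.*

*Proof.* (a) We may assume $s<d$. Let $I$ be the union of the $s$ retained indices and the support of $w^*$, so that $|I|\le2s$. The vector $v_I-\mathrm P_s(v)$ has at most $t$ nonzero entries, none larger in magnitude than any retained entry. At least $s-t$ retained entries lie off the support of $w^*$, and these are also entries of $v_I-w^*$. Hence
$$\|v_I-\mathrm P_s(v)\|\le\sqrt{t/(s-t)}\,\|v_I-w^*\|\le\kappa\|v_I-w^*\|.$$
Now use the triangle inequality.

(b) By Lemma 9,
$$\|w+\mu g-w^*\|^2\le(1-2\mu c_1+\mu^2c_2^2)\rho^2=(1-6\kappa)\rho^2\le(1-3\kappa)^2\rho^2.$$
So the bound in (a) is at most
$$(1+\kappa)\big((1-3\kappa)\rho+\kappa r/2\big)\le(1-2\kappa)\rho+\kappa r\le q\max\{\rho,r\}.$$

(c) Since $w$ is an $s$-sparse unit vector, $\|\mathrm P_s(v)\|\ge v\cdot w=1$. Normalizing is thus projection onto the unit ball, which contains $w^*$. ∎

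To account for inaccurate phases, we use the potential
$$\Phi:=\max\{\rho,r\}^2/r\ \ge\ \rho .$$
Let $\Phi_k$ be its value after phase $k$. Put $a_k:=q$ if phase $k$ is accurate, and $a_k:=128$ otherwise.

**Lemma 12** (Potential). *If $k\ge1$ and $\Phi_{k-1}\le\sqrt2$, then $\Phi_k\le\max\{r_{\min},a_k\Phi_{k-1}\}$.*

*Proof.* Since $\rho\le\sqrt2$, we have $w\cdot w^*\ge0$.

A backtrack at most doubles $\Phi$. If it is accurate, then $c_2\rho\ge\|g\|\ge2c_2r$, so $\rho\ge2r$ and $\Phi$ is halved.

After a step with new distance $\rho'$, we have $\Phi_k\le\max\{r_{\min},qr,\rho'^2/(qr)\}$. Lemma 11(a) and (c) always give $\rho'\le2(\rho+3\mu c_2r)\le8\max\{\rho,r\}$, which yields the factor $128$. Suppose the step is accurate. As $w^*-w$ is $2s$-sparse, Lemma 9 gives
$$c_1\min\{\rho,b\}\le\|g\|_{(2s)}\le4c_2r<c_1b.$$
Hence $\rho\le b$. Lemma 11(b) and (c) then give $\rho'\le q\max\{\rho,r\}$, which yields the factor $q$. ∎

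### C.1. Proof of Proposition 6

By Lemma 10, any $j$ given phases include more than $j/\ell$ inaccurate ones with probability at most $2^j(\delta/32)^j$. Summing over $j$, the following holds with probability at least $1-\delta/4$: phase $0$ is accurate, and in every prefix and every suffix of phases $1,\dots,N$, at most a $1/\ell$ fraction is inaccurate. Assume this event.

By the choice of $\ell$, the product of the $a_k$ over a prefix or suffix of length $j$ is at most $q^{j/2}$. Over any block, it is at most $128^{N/\ell}\le q^{-N/2}$.

In phase $0$, Lemma 11(b) gives $\|\mathrm P_s(\mu\hat g)-w^*\|<1$. So the initial $w$ has $w\cdot w^*>0$, and $\Phi_0=\sqrt2$. Recalling that $r_{\min}=\sqrt2\,q^{N/2}$, induction with Lemma 12 gives
$$\Phi_k\le\max\Big\{\sqrt2\,a_1\cdots a_k,\ \max_{1\le j\le k}r_{\min}\,a_{j+1}\cdots a_k\Big\}\le\sqrt2 .$$
At $k=N$, the first term is at most $r_{\min}$, and all other products run over suffixes. Therefore $\rho\le\Phi_N\le r_{\min}\le\sigma$.

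Finally, given the past, the number $Q_k$ of labels in phase $k$ is binomial. By Lemma 13(b), its mean is at most $\lceil m/b\rceil\min\{1,Cb\}=O(m)$. Hence $\mathbb E\exp(\sum_kQ_k)\le e^{CmN}$. By Markov's inequality, $\sum_kQ_k\le CmN+\log\frac4\delta=O(mN)$ with probability at least $1-\delta/4$. ∎

## D. PACF Guarantee, Sample Complexity, and Label Complexity

We now combine the two parts into the probably approximately correct and fair (PACF) guarantee.

*Proof of Theorem 3 and Corollary 4.* With probability at least $1-\delta$, the conclusions of Propositions 5 and 6 both hold. They give fairness and, since $\sigma\le\epsilon/4$, the norm bounds. By Lemma 13(c),
$$\mathrm{err}_D(\hat w)\le\eta+C\theta(\hat w,w^*)\le(c_0+5Cc_3)\epsilon\le\epsilon$$
for small $c_3$. Only Algorithm 1 queries labels, and it queries $O(mN)=O(t\log\frac d\delta\log\frac1\epsilon)$ of them.

Algorithm 1 draws $O(mN/\epsilon)$ instances and Algorithm 2 draws $2n$. We bound $n$ in two cases.

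- If $\alpha\ge d^{-2}$, then $L$ and $\log\frac d\alpha$ are $O(\log\frac d\delta)$. So $t'\le t+M$ gives $n=O(\frac t{\alpha^2}\log^4\frac d\delta)$.
- If $\alpha<d^{-2}$, then $t'\log\frac d\alpha\le\frac32\alpha^{-1/2}\log\frac1\alpha=O(\frac1\alpha)$. So $n=O(\frac1{\alpha^2}\log\frac1\delta)$.

The computation consists of $N+1$ rounds of averaging and thresholding and one linear program of polynomial size.

For the corollary, take $t=d$. Then $t'=d$ and $n=O(\frac d\alpha\log\frac d{\alpha\delta})$. ∎

## E. Auxiliary Lemmas

**Lemma 13** (Lovász & Vempala, 2007; Klivans et al., 2009). *Let $x$ be isotropic log-concave. Its projection onto any subspace of dimension at most three has a density $\varphi$ with*
$$c\,\mathbf 1\{\|y\|\le\tfrac19\}\le\varphi(y)\le Ce^{-c\|y\|}.$$
*Consequently, for $\|a\|\le1$:*

*(a) $\Pr(|a\cdot x|>\tau)\le Ce^{-c\tau}$ for all $\tau\ge0$.*

*(b) If $w$ is a unit vector and $a\perp w$, then $\mathbb E[|a\cdot x|^p\mathbf 1\{0\le w\cdot x\le b\}]\le b\,p!\,C^{p+1}$ for all $b>0$ and integers $p\ge0$. The same holds for $w=0$ and $b\ge1$.*

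*(c) For nonzero $u,v$, we have $\mathbb E[(1+|a\cdot x|)\mathbf 1\{\mathrm{sign}(u\cdot x)\ne\mathrm{sign}(v\cdot x)\}]\le C\theta(u,v)$.*

The density bounds are the cited results. Parts (a) and (b) follow by integrating the upper bound over a line and over a planar strip. For (c), project onto the span of $u,v,a$, and bound $(1+|a\cdot y|)\varphi(y)$ by the radial function $C(1+\|y\|)e^{-c\|y\|}$. The disagreement region occupies a fraction $\theta(u,v)/\pi$ of every sphere centered at the origin.

**Lemma 14** (Boucheron et al., 2013, Chapter 2). *Let $\bar X$ be the average of $j$ independent copies of a real random variable $X$.*

*(a) (Hoeffding) If $|X|\le A$, then $\Pr(|\bar X-\mathbb EX|>\tau)\le2e^{-j\tau^2/(2A^2)}$.*

*(b) (Bernstein) If $\mathbb E|X|^p\le b\,p!\,C^{p+1}$ for all integers $p\ge2$, then $\Pr(|\bar X-\mathbb EX|>\xi b)\le2e^{-c\xi^2jb}$ for $0<\xi\le1$, where $c>0$ depends only on $C$.*

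**Lemma 15** ($\epsilon$-net theorem; Blumer et al., 1989). *Fix a distribution on $\mathbb R^j$ and $\beta,\delta'\in(0,\frac12]$. With probability at least $1-\delta'$, a set of at least $\frac C\beta(j\log\frac1\beta+\log\frac1{\delta'})$ independent draws meets every open affine halfspace of probability greater than $\beta$.*
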